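# Mobile Edge Caching with Private Content Preferences: Asymptotically Optimal Auctions and a Threshold for Dominant Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service provider that caches contents at the network edge must decide what to store without knowing what its users want. The optimal caching auction is known when interests are public and each user holds one private number. We instead give each of $n$ i.i.d. users a private vector of valuations for $m\ge2$ contents. Cached contents are available to everyone. The prior has finite variance, and its support spans $\mathbb R^m$ and contains zero. For fixed $m$ and $n\to\infty$, we determine the optimal Bayesian revenue up to a factor $1+o(1)$, and auctions that attain it, in two regimes. When the mass near zero passes an integral test, the revenue constant is the value of a convex program, and the optimal scores solve a single-user screening problem with quadratic cost. When the prior scales near zero with an exponent $\alpha\ge2$, the constant is explicit, and a dominant-strategy auction of one fixed cache configuration is asymptotically optimal. For densities that are continuous and positive at zero, this configuration is the proportionally fair one, whatever the popularity of the contents. In contrast, consider a cache with $K<m$ slots and a prior whose support is a box with no mass on its upper faces. We prove that in the first regime all dominant-strategy auctions, even randomized ones, lose a constant fraction of the revenue. Among such priors with a scaling exponent, dominant strategies are therefore asymptotically optimal exactly when $\alpha\ge2$.

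**Index Terms:** Content caching, multidimensional mechanism design, optimal auction, public goods, proportional fairness.

## I. Introduction

Storing contents near mobile users reduces both latency and backhaul traffic. An edge cache is small, however, so a service provider (SP) must choose among contents whose worth is known only to the users. Cao, Zhang and Poor [1] formulated this choice as an optimal auction. They assume that the SP knows which contents interest each user, and that a user values all of those contents equally. A type is then a single number, and Myerson's method [2] applies.

This assumption removes the main unknown of caching, namely which contents the users prefer. Without it, the SP faces a revenue maximization problem with many goods and many bidders, a kind of problem for which few solutions are known. We show that one feature of the model in [1] makes the problem tractable for large populations. A cached content is shared by all users, so a typical report moves the allocation only slightly.

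We keep the number of contents fixed and let the number $n$ of i.i.d. users grow. One user's valuations may be correlated across contents. The prior $\mu$ has finite variance, and its support spans $\mathbb R^m$ and contains zero. The solution depends on how often a user is almost indifferent to every content, as measured by

$$I(\mu)=\int_0^1\frac{s\,ds}{\mu(|t|_1\le s)}.$$

Our contributions are the following.

- **Frequent low valuations.** The optimal revenue is $O(\sqrt n)$ if and only if $I(\mu)<\infty$. For every such prior we characterize the leading constant and construct exactly incentive compatible auctions that attain it. Their scores come from a single-user screening problem with quadratic cost (Theorem 1).
- **Rare low valuations.** If the prior scales near zero with exponent $\alpha\ge2$, we obtain the leading constant explicitly. An on/off auction of one fixed configuration asymptotically matches every Bayesian auction (Theorem 2). If the density behaves near zero like a product of powers, that configuration is weighted proportionally fair. If also $\alpha>2$, every asymptotically optimal auction uses these proportions in expectation (Proposition 4).
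- **A threshold for dominant strategies.** Take a cache with $K<m$ slots and a prior whose support is a box with no mass on its upper faces. If $I(\mu)<\infty$, dominant strategies cost a constant fraction of the revenue (Theorem 3). For such priors with a scaling exponent, the loss vanishes exactly when $\alpha\ge2$.
- **Delivery quality.** For quadratic delivery cost and no acquisition cost, we find an asymptotically optimal quality in both regimes (Theorem 4).

We prove no rates of convergence. For priors with $I(\mu)=\infty$ and no scaling exponent, we show only that revenue grows faster than $\sqrt n$.

### A. Related Work

A shared cache is a non-excludable public good. For one good and scalar types, optimal provision and its behavior in large economies were studied in [3]–[6]. Revenue of order $\sqrt n$ appears in [6]–[8], and Kleinberg and Yuan [7] compute the constant for uniform values. Computing the exact optimum with heterogeneous users is #P-hard even for one good [9]. Fang and Norman [10] treat several public goods with binary values and allow exclusion. We know of no earlier asymptotically exact solution for several non-excludable goods with general vector types.

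For multidimensional types, the single-user problem with quadratic cost is due to Rochet and Choné [11]. Our virtual valuations correspond to the amortizations of Haghpanah and Hartline [12]. Virtual welfare characterizations and duality for many bidders were developed in [13]–[15]. Our averaging over types with equal bundle value is a form of the sweeping used in [11], [12]. Bundling is also known to be nearly optimal when the number of goods grows [16], whereas here that number is fixed.

With independent scalar types and linear utilities, Bayesian and dominant-strategy implementation are equivalent [17]. Yao [18] found a revenue gap for two private goods. Recently, Yin [19] solved the private-goods auction with i.i.d. uniform values and proved a strict gap, which vanishes when the number of goods is fixed and the number of buyers grows. The gap proved here persists in that limit. Our proof derives an affine structure in the spirit of Roberts' theorem [20], but for randomized, nearly optimal mechanisms on a bounded domain.

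Section II states the model and Section III develops the auctions. Section IV evaluates the formulas, and Section V concludes.

## II. System Model and Problem Formulation

### A. System Model

There are $m\ge2$ contents and $n$ users. The SP chooses a configuration $p\in P$, where $p_i$ is the cached amount of content $i$. The set $P\subset\mathbb R_+^m$ is compact, convex and downward closed, and it has nonempty interior. The main example is the *$K$-slot cache*

$$P_K=\Big\{p\in[0,1]^m:\sum_i p_i\le K\Big\},\qquad K\in\{1,\dots,m-1\}.$$

The cache in [1] is $P_1$. Define

$$\sigma(y)=\max_{p\in P}y\cdot p,\qquad \|p\|_P=\min\{c\ge0:p\in cP\}.$$

Thus $\|p\|_P$ is the load of the cache, which equals $\sum_i p_i$ for $P_1$.

User $j$ has a private type $t_j\in\mathbb R_+^m$. We write $t$ for a generic type and $t^{(i)}$ for its valuation of content $i$. With delivery quality $\theta>0$ and payment $x_j$, her utility is $\theta\,t_j\cdot p-x_j$. The following assumption holds throughout.

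**Assumption 1.** The types are i.i.d. with law $\mu$, and $\mathbb E|t|^2<\infty$. The support $T$ of $\mu$ contains $0$ and spans $\mathbb R^m$.

The condition $0\in T$ holds, for instance, if each content interests a user independently with probability less than one.

The SP pays an acquisition cost $r\cdot p$, with $r\ge0$, and a delivery cost $nh(\theta)\|p\|_P$, with $h\ge0$. In [1], delivery is charged only for the known audience of each content. Here the audience is private, so delivery is provisioned for all users.

### B. Problem Formulation

A mechanism consists of Borel maps $p:T^n\to P$ and $x_j:T^n\to\mathbb R$. Randomized mechanisms are covered by taking expectations, because $P$ and the cost are convex. Let $Q_j(\tau)$ and $X_j(\tau)$ be the expected configuration and the expected payment, assumed finite, when user $j$ reports $\tau$ and the others are truthful.

The mechanism is *feasible* if it is Bayesian incentive compatible (IC) and interim individually rational (IR):

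$$\theta\,t\cdot Q_j(t)-X_j(t)\ge\max\{0,\ \theta\,t\cdot Q_j(\tau)-X_j(\tau)\}\qquad\forall j,\ \forall t,\tau\in T.$$

It is a *dominant-strategy* mechanism if truthful reporting is also optimal against every profile of other reports.

We first set $\theta=1$ and study, for $d\ge0$, the optimal net revenue

$$R_n(d)=\sup_{\text{feasible}}\ \sum_j\mathbb E X_j(t_j)-d\,\mathbb E\|p\|_P .$$

Let $R_n^D(d)$ be the supremum over feasible dominant-strategy mechanisms. Rescaling payments shows that the optimal expected revenue at quality $\theta$, net of both costs, satisfies

$$0\le\theta R_n\big(nh(\theta)/\theta\big)-\mathrm{ER}^*(\theta)\le\sigma(r).\tag{1}$$

For a given sequence $d_n$, feasible mechanisms are *asymptotically optimal* if their net revenue is $(1-o(1))R_n(d_n)$. The letter $C$ denotes constants that do not depend on $n$ or on the mesh parameter $\delta$ used below.

## III. Optimal Auction Design

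We first develop tools for bounding revenue and implementing allocations. We then solve the two regimes, compare the two notions of incentive compatibility, and optimize the delivery quality.

### A. Menus and Virtual Valuations

**Definition 1.** A *menu* is a pair of Borel maps $w:T\to\mathbb R^m$ and $\pi:T\to\mathbb R$, with $w$ bounded, whose utility $u(t)=t\cdot w(t)-\pi(t)$ satisfies

$$u(0)\ge0,\qquad u(t)\ge u(\tau)+(t-\tau)\cdot w(\tau)\quad\forall t,\tau\in T.\tag{2}$$

A *virtual valuation* is an integrable map $\varphi:T\to\mathbb R^m$ such that $\mathbb E\pi\le\mathbb E[\varphi\cdot w]$ for every menu. The set of square-integrable virtual valuations is denoted by $\Phi$.

Menus form a convex cone, and adding a constant vector to $w$ preserves a menu. By (2), $u$ is Lipschitz and $w$ is monotone, that is, $(t-\tau)\cdot(w(t)-w(\tau))\ge0$. Since $0\in T$ and $Q_j\ge0$, a mechanism is feasible exactly when each $(Q_j,X_j)$ is a menu. For $v\in\mathbb R^m$ and $c>0$, a basic example is the posted price

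$$w(t)=v\,\mathbf 1\{v\cdot t>c\},\qquad \pi(t)=c\,\mathbf 1\{v\cdot t>c\}.\tag{3}$$

**Lemma 1.** Every virtual valuation $\varphi$ has mean zero. The net revenue of any feasible mechanism is at most

$$\mathbb E\Big[p\cdot\sum_j\varphi(t_j)-d\|p\|_P\Big]\le\mathbb E\Big(\sigma\Big(\sum_j\varphi(t_j)\Big)-d\Big)^+.\tag{4}$$

Every $\varphi\in\Phi$ has a nonsingular covariance matrix.

*Proof.* Menus with constant $w$ and $\pi=0$ give $\mathbb E\varphi=0$. For (4), apply the definition to each $(Q_j,X_j)$ and use $y\cdot p\le\sigma(y)\|p\|_P$. Finally, let $v\ne0$. Since $T$ spans $\mathbb R^m$, some menu (3) for $v$ or $-v$ has $\mathbb E\pi>0$. Hence $v\cdot\varphi$ is not almost surely zero. ∎

Put $B_{-1}=T$ and $B_k=\{t\in T:|t|_1\le2^{-k}\}$ for $k\ge0$. Let $F_k=\mu(B_k)$ and $\bar t_k=\mathbb E[t\mid B_k]$. For $-1\le l<L$, define

$$\psi_{l,L}(t)=\sum_{k=l+1}^{L}\frac{\mathbf 1_{B_k}(t)}{F_k}\,(\bar t_{k-1}-t).$$

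**Lemma 2.** Every menu satisfies

$$\mathbb E[u\mid B_l]-\mathbb E[u\mid B_L]\ge\mathbb E[\psi_{l,L}\cdot w],\qquad\text{and}\qquad \mathbb E|\psi_{l,L}|^2\le C\sum_{k=l+1}^L\frac{4^{-k}}{F_k}.\tag{5}$$

Moreover, $\Phi\neq\emptyset$ if and only if $I(\mu)<\infty$. In that case $\mathbb E[u\mid B_l]\ge\mathbb E[\psi_{l,\infty}\cdot w]$, and $\|\psi_{l,\infty}\|_2\to0$ as $l\to\infty$.

*Proof.* See Appendix A. ∎

The next lemma turns approximate incentive compatibility into exact incentive compatibility. It is a variant of the Riesz product construction from harmonic analysis [21].

**Lemma 3.** Let $e:T\to\mathbb R^m$ be Borel, with $\mathbb Ee=0$, $\sup|e|\le\varepsilon$ and $n\mathbb E|e|^2\le\varepsilon^2$. Then there is a Borel map $\omega:T^n\to[-3\varepsilon,3\varepsilon]^m$ such that $\mathbb E\,\omega(t,t_{-j})=e(t)$ for every $j$ and every $t\in T$.

*Proof.* Fix a coordinate $i$ and put $\vartheta=\arcsin(e_i/\varepsilon)$. Then $\mathbb E\sin\vartheta=0$, and $c=\mathbb E\cos\vartheta\ge1-\mathbb Ee_i^2/\varepsilon^2\ge1-1/n$. Hence $c^{n-1}>1/3$. Define

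$$\omega_i=\varepsilon\,c^{1-n}\sin\Big(\sum_j\vartheta(t_j)\Big).$$

By independence, its expectation given $t_j=t$ is $\varepsilon\sin\vartheta(t)=e_i(t)$. ∎

### B. Optimal Auction with Frequent Low Valuations

Fix $z\ge0$, take $d=z\sqrt n$, and put

$$H(y)=\max_{p\in P}\{y\cdot p-z\|p\|_P\}=(\sigma(y)-z)^+.$$

The function $H$ is convex and Lipschitz. Let $\nabla H(y)$ be a Borel choice of maximizer. At every point where $H$ is differentiable, this choice is unique, equals the gradient, and is continuous. Let $G_\varphi$ be a centered Gaussian vector with the covariance of $\varphi$.

Suppose $I(\mu)<\infty$, and consider

$$\Psi(z)=\min_{\varphi\in\Phi}\ \mathbb E H(G_\varphi).\tag{6}$$

The vectors $G_\varphi$ can be realized jointly, as a linear function of $\varphi$. The objective is therefore convex and continuous on mean-zero functions in $L^2(\mu;\mathbb R^m)$. It is coercive because $\sigma(y)\ge C^{-1}\max_i y_i^+$. Since $\Phi$ is nonempty, closed and convex, a minimizer $\varphi^*$ exists.

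Write $G=G_{\varphi^*}$. By Lemma 1, its covariance $\Sigma$ is nonsingular, so $G$ has a positive density $f_\Sigma$ and $\Psi(z)>0$. Define

$$A=\mathbb E[\nabla H(G)G^{\mathsf T}]\,\Sigma^{-1},\qquad w^*=A\varphi^*,\qquad \rho^*=\mathbb E[\varphi^*\cdot w^*]=\mathbb E[G\cdot\nabla H(G)].$$

Let $\mathcal C$ be the closure in $L^2(\mu;\mathbb R^m)\times\mathbb R$ of the cone

$$\{(w,\rho):\ \rho\le\mathbb E\pi\text{ for some menu }(w,\pi)\}.$$

**Proposition 1.** Suppose $I(\mu)<\infty$. The matrix $A$ is symmetric and positive definite. The pair $(w^*,\rho^*)$ belongs to $\mathcal C$ and is the unique solution of

$$\max_{(w,\rho)\in\mathcal C}\ \rho-\tfrac12\mathbb E[w\cdot A^{-1}w].\tag{7}$$

*Proof.* Integration by parts gives $A=\int f_\Sigma\,d(D^2H)$, where the distributional Hessian $D^2H$ is a positive semidefinite matrix of measures. If $v\cdot Av=0$, then $H$ is affine on all lines parallel to $v$. Being nonnegative, it is constant on them. For $v\neq0$ this contradicts $\sigma(v)+\sigma(-v)>0$.

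For mean-zero $g\in L^2$, we have $\mathbb E[G_g\mid G]=\mathbb E[g\varphi^{*\mathsf T}]\Sigma^{-1}G$. The derivative of the objective in (6) at $\varphi^*$ in direction $g$ is thus $\mathbb E[\nabla H(G)\cdot G_g]=\mathbb E[g\cdot w^*]$. Optimality gives

$$\mathbb E[\varphi\cdot w^*]\ge\rho^*\qquad\forall\varphi\in\Phi.\tag{8}$$

Suppose $(w^*,\rho^*)\notin\mathcal C$. By separation, there are $g\in L^2$ and $c\in\mathbb R$ such that $c\rho\le\mathbb E[g\cdot w]$ on $\mathcal C$ and $c\rho^*>\mathbb E[g\cdot w^*]$. Since $(0,-1)\in\mathcal C$, we have $c\ge0$. Then $(\varphi^*+g)/(1+c)$ belongs to $\Phi$ and violates (8). Hence $(w^*,\rho^*)\in\mathcal C$.

Finally, $\rho\le\mathbb E[\varphi^*\cdot w]$ on $\mathcal C$. The objective in (7) is therefore at most $\frac12\rho^*-\frac12\mathbb E[(w-w^*)\cdot A^{-1}(w-w^*)]$, with equality at $(w^*,\rho^*)$. ∎

**Theorem 1.** Suppose Assumption 1 holds, and fix $z\ge0$.

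1. If $I(\mu)<\infty$, then $R_n(z\sqrt n)/\sqrt n\to\Psi(z)$, with $\Psi$ given by (6).
2. In that case, put $S_n=n^{-1/2}\sum_j\varphi^*(t_j)$. Every asymptotically optimal sequence of mechanisms, even along a subsequence of $n$, satisfies $p-\nabla H(S_n)\to0$ in probability.
3. If $I(\mu)=\infty$, then $R_n(z\sqrt n)/\sqrt n\to\infty$.

*Proof.* **Upper bound.** By (4), $R_n(z\sqrt n)/\sqrt n\le\mathbb EH(S_n)$. The central limit theorem and the boundedness of $\mathbb E|S_n|^2$ give $\mathbb EH(S_n)\to\Psi(z)$.

**Lower bound.** Fix $p^\circ$ and $c_0>0$ with $p^\circ+[-c_0,c_0]^m\subset P$, and let $0<\varepsilon<c_0/3$. By Proposition 1, there is a menu with $\|w-w^*\|_2\le\varepsilon/4$ and $\mathbb E\pi\ge\rho^*-\varepsilon$. Since $\mathbb Ew^*=0$, we may subtract the mean and assume $\mathbb Ew=0$.

For a standard Gaussian vector $N$ and $\eta>0$, put $\Lambda(y)=\mathbb E\nabla H(y+\eta N)$. This map takes values in $P$ and has bounded derivatives of all orders. Let $g$ be a bounded mean-zero approximation to $\varphi^*$, and let $G'=G_g+\eta N$, with independent summands. Integration by parts gives

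$$A':=\mathbb E\,D\Lambda(G_g)=\mathbb E[\nabla H(G')G'^{\mathsf T}]\,\mathrm{Cov}(G')^{-1}.$$

As $\eta\to0$ and $g\to\varphi^*$ in $L^2$, we have $\mathrm{Cov}(G')\to\Sigma$. Hence $A'\to A$ and $\mathbb E\|\nabla H(G')\|_P\to\mathbb E\|\nabla H(G)\|_P$. Using convexity of the load, we can fix $\eta$ and $g$ so that

$$\|A'g-w^*\|_2\le\varepsilon/4,\qquad \mathbb E\|\Lambda(G_g)\|_P\le\mathbb E\|\nabla H(G)\|_P+\varepsilon .$$

Consider the rule $p^0=\Lambda\big(n^{-1/2}\sum_jg(t_j)\big)$, with interim allocation $Q^0$. Taylor's formula and the central limit theorem give, uniformly in $t$,

$$Q^0(t)-\mathbb Ep^0=n^{-1/2}\big(A'g(t)+o(1)\big).$$

For large $n$, the function $e=n^{-1/2}w-(Q^0-\mathbb Ep^0)$ therefore satisfies the hypotheses of Lemma 3. With the resulting $\omega$ and $\varepsilon'=3\varepsilon/c_0$, define

$$p=(1-\varepsilon')(p^0+\omega)+\varepsilon'p^\circ,\qquad x_j=(1-\varepsilon')\,n^{-1/2}\pi(t_j).$$

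Then $p\in P$, because $p^\circ+(1-\varepsilon')\omega/\varepsilon'\in P$. Each interim allocation is exactly a constant plus $(1-\varepsilon')n^{-1/2}w$, so the mechanism is feasible. Its net revenue divided by $\sqrt n$ is at least

$$\rho^*-z\,\mathbb E\|\nabla H(G)\|_P-O(\varepsilon)-o(1)=\Psi(z)-O(\varepsilon)-o(1).$$

Letting $\varepsilon\to0$ proves part 1.

**Part 2.** By (4), the nonnegative quantity $H(S_n)-S_n\cdot p+z\|p\|_P$ has expectation tending to zero. Every subsequential limit in law of $(S_n,p)$ is therefore $(G,\nabla H(G))$. Since $\nabla H$ is almost surely continuous at $G$, the continuous mapping theorem gives the claim.

**Part 3.** Here $\Phi=\emptyset$ by Lemma 2. This forces $(0,1)\in\mathcal C$, since a separating functional would produce an element of $\Phi$. By scaling, for every $M$ there is a menu with $\mathbb Ew=0$, $\|w\|_2\le c_0/3$ and $\mathbb E\pi\ge M$. For large $n$, apply Lemma 3 to $e=w/\sqrt n$ with $\varepsilon=c_0/3$. The mechanism $p=p^\circ+\omega$, $x_j=\pi(t_j)/\sqrt n$ is feasible and earns at least $(M-z)\sqrt n$. ∎

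**Remark 1.** For a $K$-slot cache, the limiting rule adds up the users' score vectors $\varphi^*(t_j)$. It stores up to $K$ contents with the largest positive totals, provided that these totals cover the cost $d$. Problem (7) is a screening problem of Rochet–Choné type [11], with participation imposed only at the zero type. The other users and the cache constraint enter it only through the $m\times m$ matrix $A$.

### C. Optimal Auction with Rare Low Valuations

**Assumption 2.** The prior has *scaling exponent* $\alpha>0$. That is, as $\varepsilon\downarrow0$, the measures $B\mapsto\varepsilon^{-\alpha}\mu(\varepsilon B)$ converge vaguely on $\mathbb R_+^m$ to a nonzero locally finite measure $\nu$.

The limit satisfies $\nu(cB)=c^\alpha\nu(B)$, and $\mu(|t|_1\le s)$ is of order $s^\alpha$. Thus $I(\mu)<\infty$ exactly when $\alpha<2$. A density on $\mathbb R_+^m$ that is continuous and positive at zero has $\alpha=m$.

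In this subsection, Assumption 2 holds with $\alpha\ge2$. For $\bar p\in P$ with positive coordinates, put

$$V(\bar p)=\nu\{t:t\cdot\bar p\le1\},\qquad V^*=\inf_{\bar p}V(\bar p)>0.$$

We define a scale $a_n$ and a random variable $Z_\alpha$ as follows.

- If $\alpha=2$, then $a_n=\sqrt{n\log n}$ and $Z_2\sim\mathcal N(0,1/4)$.
- If $\alpha>2$, then $a_n=n^{1-1/\alpha}$. With $\beta=\alpha/(\alpha-1)$, the variable $Z_\alpha$ has the centered stable law given by $\log\mathbb Ee^{\xi Z_\alpha}=\frac{\Gamma(2-\beta)}{\beta-1}(\xi/\alpha)^\beta$ for $\xi\ge0$.

We take $d=za_n$, with $z\ge0$ fixed.

**Definition 2.** The *bundle auction for $\bar p$* computes

$$\ell(s)=\frac{s^{1-\alpha}}{\alpha V(\bar p)},\qquad W_n=\frac1{a_n}\sum_j\big(\mathbb E\,\ell(t\cdot\bar p)-\ell(t_j\cdot\bar p)\big),$$

where $\ell(0)=\infty$. If $W_n>z$, it caches $\bar p$. Each user then pays the infimum of the values of $t_j\cdot\bar p$ in $(0,\infty)$ that would keep $W_n>z$. Otherwise it caches nothing and charges nothing.

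Given the other reports, each user faces a posted price. The auction is therefore dominant-strategy IC and ex post IR.

To analyze it, fix $\bar p$ and $\delta\in(0,1)$. Write $S=t\cdot\bar p$, $\lambda=1+\delta$ and $s_k=\lambda^{-k}$. Divide the low types into shells $D_k=\{s_{k+1}<S\le s_k\}$. Their masses satisfy

$$\mu_k:=\mu(D_k)\sim V(\bar p)\,(1-\lambda^{-\alpha})\,s_k^\alpha\qquad(k\to\infty).\tag{9}$$

Fix $k_0$ such that $\mu_k>0$ for all $k\ge k_0-1$.

**Lemma 4.**

1. $W_n$ converges in law to $V(\bar p)^{-1/\alpha}Z_\alpha$, and $\sup_n\mathbb Ee^{W_n}<\infty$.
2. Let $\Delta(t)$ be square-integrable on $\{S>c\}$ for every $c>0$. If $\mathbb E[|\Delta|^2\mid D_k]\le C\delta^2s_k^{2-2\alpha}$ for all large $k$, then

$$\limsup_n\ a_n^{-1}\,\mathbb E\Big|\sum_j\big(\Delta(t_j)-\mathbb E\Delta\big)\Big|\le C\delta.$$

*Proof.* See Appendix B. ∎

**Proposition 2.** The bundle auction for $\bar p$ has net revenue at least

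$$a_n\big[\mathbb E(V(\bar p)^{-1/\alpha}Z_\alpha-z)^+-o(1)\big].$$

*Proof.* Let $q(s)$ be the probability of caching when a given user has bundle value $s$. It is nondecreasing, and her expected payment is

$$\mathbb E[Sq(S)]-\int_0^\infty\mathbb P(S>s)\,q(s)\,ds.$$

The integral over $s\ge s_{k_0}$ is at most $\mathbb E[(S-s_{k_0})^+q(S)]$. On $[s_{k+1},s_k]$ we have $q(s)\le\mathbb E[q(S)\mid D_{k-1}]$. Her expected payment is thus at least $\mathbb E[\chi\,q(S)]$, where

$$\chi=\min(S,s_{k_0})-\sum_{k\ge k_0}\frac{\mathbf 1_{D_{k-1}}}{\mu_{k-1}}\int_{s_{k+1}}^{s_k}\mathbb P(S>s)\,ds .$$

We have $\mathbb E\chi=0$. By (9), $|\chi+\ell(S)|\le C\delta s_k^{1-\alpha}$ on $D_k$ for large $k$. Applying Lemma 4 to $\Delta=\chi+\ell(S)$, the net revenue divided by $a_n$ is at least

$$\mathbb E\Big[\mathbf 1\{W_n>z\}\Big(a_n^{-1}\sum_j\chi(t_j)-z\Big)\Big]\ge\mathbb E(W_n-z)^+-C\delta-o(1).$$

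Let $n\to\infty$ and then $\delta\to0$. ∎

The main step is a matching bound for all Bayesian mechanisms. We construct a virtual valuation whose large values all point in nearly one direction. That direction is given by

$$b=\frac1{V(\bar p)}\int_{t\cdot\bar p\le1}\frac{t}{t\cdot\bar p}\,d\nu(t),\qquad b\ge0,\quad b\cdot\bar p=1.$$

Put $\hat t_k=\mathbb E[t\mid D_k]$. For a menu, define

$$J_k(w)=\mathbb E[(t-\hat t_k)\cdot w(t)\mid D_k].$$

This equals $\frac12\mathbb E[(t-\tau)\cdot(w(t)-w(\tau))]$ for independent $t,\tau$ drawn from $\mu(\cdot\mid D_k)$. Hence $J_k(w)\ge0$.

**Proposition 3.** Uniformly over feasible mechanisms, the net revenue divided by $a_n$ is at most

$$\mathbb E\big[W_n\,b\cdot p-z\|p\|_P\big]-\frac{\delta}{a_n}\sum_j\sum_{k>k_0}J_k(Q_j)+C\delta+o(1).\tag{10}$$

*Proof.* Given $D_k$, the law of $t/s_k$ converges weakly to $\nu$ conditioned on $\{1/\lambda<t\cdot\bar p\le1\}$. By homogeneity, $t/(t\cdot\bar p)$ and $t\cdot\bar p$ are independent under this limit. Hence $\hat t_k=s_k(c_\delta b+o(1))$ for some $c_\delta\in[1/\lambda,1]$.

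These laws live on a common compact set, so they also converge in quadratic Wasserstein distance. We can therefore couple $\tau\sim\mu(\cdot\mid D_k)$ and $t'\sim\mu(\cdot\mid D_{k-1})$ so that $\mathbb E|t'-\lambda\tau|^2=o(s_k^2)$. Put $e_k(\tau)=\mathbb E[t'-\lambda\tau\mid\tau]$.

Write $t'-\tau=\delta\tau+(t'-\lambda\tau)$ in (2) and take expectations. For $k>k_0$, this gives

$$\mathbb E[u\mid D_{k-1}]-\mathbb E[u\mid D_k]\ge\mathbb E[(\delta\hat t_k+e_k)\cdot w\mid D_k]+\delta J_k(w).$$

An independent coupling similarly gives

$$\mathbb Eu-\mathbb E[u\mid D_{k_0}]\ge\mathbb E[(\mathbb Et-t)\cdot w\mid D_{k_0}].$$

Define $\psi=(\delta\hat t_k+e_k)/\mu_k$ on $D_k$ for $k>k_0$. Define $\psi=(\mathbb Et-t)/\mu_{k_0}$ on $D_{k_0}$, and $\psi=0$ elsewhere. This function is integrable because $\sum_k s_k<\infty$. Sum the inequalities and use $\mathbb E[u\mid D_k]\to u(0)\ge0$. With $\varphi=t-\psi$, we obtain

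$$\mathbb E\pi\le\mathbb E[\varphi\cdot w]-\delta\sum_{k>k_0}J_k(w).$$

In particular, $\varphi$ is a virtual valuation and $\mathbb E\varphi=0$.

By (9) and the estimates on $\hat t_k$ and $e_k$, the function $\Delta=\varphi+\ell(S)b$ satisfies the hypothesis of Lemma 4. Also,

$$\sum_j\varphi(t_j)=a_nW_n\,b+\sum_j\big(\Delta(t_j)-\mathbb E\Delta\big).$$

Apply the payment bound to each $(Q_j,X_j)$. Since $p$ is bounded, (10) follows. ∎

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $\alpha\ge2$. For every $z\ge0$,

$$\lim_n\frac{R_n(za_n)}{a_n}=\lim_n\frac{R^D_n(za_n)}{a_n}=\Psi(z):=\mathbb E\big((V^*)^{-1/\alpha}Z_\alpha-z\big)^+.\tag{11}$$

The bundle auction is asymptotically optimal if $\bar p$ attains $V^*$, or if $V(\bar p)$ approaches $V^*$ sufficiently slowly with $n$. In particular, $R_n(0)\sim\kappa_\alpha(V^*)^{-1/\alpha}a_n$, where

$$\kappa_2=\frac1{\sqrt{8\pi}},\qquad \kappa_\alpha=\frac{\big[(\alpha-1)\,\Gamma\big(\frac{\alpha-2}{\alpha-1}\big)\big]^{1-1/\alpha}}{\alpha\,\Gamma(1-1/\alpha)}\quad(\alpha>2).$$

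*Proof.* Proposition 2 gives the lower bound. For the upper bound, homogeneity of $\nu$ gives, for every vector $p'$ with positive coordinates,

$$V(p')=\int_{t\cdot\bar p\le1}\Big(\frac{t\cdot\bar p}{t\cdot p'}\Big)^{\alpha}d\nu(t).$$

Thus $\nabla\log V(\bar p)=-\alpha b$.

For $\eta>0$, choose $\bar p\in P$ to minimize $\log V(\bar p)-\eta\sum_i\log\bar p_i$. A minimizer with positive coordinates exists because $V\ge V^*>0$. The first-order condition is

$$\alpha\,b\cdot p'+\eta\sum_i p_i'/\bar p_i\le\alpha+\eta m\qquad\forall p'\in P.$$

Hence $\sigma(b)\le1+\eta m/\alpha$. Since $b\ge0$, we have $W_n\,b\cdot p-z\|p\|_P\le(\sigma(b)W_n-z)^+$. Use this in (10), apply Lemma 4, and let $\delta\to0$. The result is

$$\limsup_n\frac{R_n(za_n)}{a_n}\le\mathbb E\big((1+\eta m/\alpha)(V^*)^{-1/\alpha}Z_\alpha-z\big)^+.$$

Letting $\eta\to0$ proves (11).

It remains to compute $\kappa_\alpha=\mathbb EZ_\alpha^+$. The Gaussian case is immediate. For the centered stable variable $Z$ with $\log\mathbb Ee^{\xi Z}=\xi^\beta$,

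$$\mathbb EZ^+=\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}e^{(\mathrm i x)^\beta}}{x^2}\,dx=\frac{\Gamma(1-1/\beta)\sin(\pi/\beta)}{\pi}=\frac1{\Gamma(1/\beta)}.$$

Rescaling gives the stated value. ∎

**Proposition 4.** Suppose that near zero $\mu$ has a density $(f_0+o(1))\prod_i(t^{(i)})^{\alpha_i-1}$ as $t\to0$ in $\mathbb R^m_+$, where $f_0>0$, $\alpha_i>0$ and $\alpha=\sum_i\alpha_i\ge2$. Then $V^*$ is attained only at

$$p^*=\arg\max_{p\in P}\sum_i\alpha_i\log p_i,\qquad\text{and}\qquad V^*=\frac{f_0\prod_i\Gamma(\alpha_i)}{\Gamma(\alpha+1)\prod_i(p_i^*)^{\alpha_i}}.$$

If $\alpha>2$, every asymptotically optimal sequence of mechanisms satisfies

$$\mathbb Ep\to\mathbb P\big((V^*)^{-1/\alpha}Z_\alpha>z\big)\,p^*.$$

*Proof.* See Appendix C. ∎

**Remark 2.** The configuration $p^*$ is weighted proportionally fair in the sense of Kelly [22], although the SP cares only about revenue. For a $K$-slot cache and a density that is continuous and positive at zero, $p_i^*=K/m$ for every $i$. This includes independent exponential valuations with arbitrarily different means. Payments are limited by the few users who value the cache least, and $p^*$ makes such users as rare as possible. The limit is not uniform in the prior, so very unequal means may require a very large $n$.

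### D. The Cost of Dominant Strategies

By Theorem 2, dominant strategies cost nothing to first order when $\alpha\ge2$. The other regime behaves differently.

**Theorem 3.** Suppose Assumption 1 holds, $P=P_K$, $T=\prod_i[0,\bar a_i]$, and $\mu(t^{(i)}=\bar a_i)=0$ for all $i$. If $I(\mu)<\infty$, then for every $z\ge0$,

$$\limsup_n\frac{R_n^D(z\sqrt n)}{R_n(z\sqrt n)}<1.$$

Consequently, if a prior with this support and no mass on the upper faces has scaling exponent $\alpha$, then $R_n^D(0)/R_n(0)\to1$ if and only if $\alpha\ge2$.

*Proof.* The second claim follows from the first and Theorem 2. For the first, suppose that dominant-strategy mechanisms are asymptotically optimal along a subsequence. Write $\varphi=\varphi^*$. We show that $\varphi$ must be affine away from zero, and then that it cannot be.

**Step 1: monotonicity in each direction.** Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors. Let $v$ be $\mathbf e_i$, or $\mathbf e_i-\mathbf e_k$ with $k\ne i$. There is a point $y^0$ near which $H(y)$ is an affine function plus $(v\cdot(y-y^0))^+$:

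- For $v=\mathbf e_i$, take $y_i^0=z$ and all other coordinates equal to $-1$.
- For $v=\mathbf e_i-\mathbf e_k$, take $y_i^0=y_k^0=z+1$. Set $K-1$ other coordinates to $z+2$, and the rest to $-1$.

Let $\zeta\ge0$ be a smooth bump supported in that neighborhood and positive at $y^0$. Then $\int\zeta f_\Sigma\,d(D^2H)=c_v\,vv^{\mathsf T}$ with $c_v>0$.

Put $S_{n,j}=S_n-\varphi(t_j)/\sqrt n$, which does not depend on $t_j$. Dominant-strategy IC makes $t\mapsto p(t,t_{-j})$ monotone for every $t_{-j}$. Hence the following map is monotone:

$$w_n(t)=n^{-1/2}\sum_j\mathbb E\big[\zeta(S_{n,j})\,p(t,t_{-j})\big].$$

For a bounded scalar function $g$ of mean zero, we have $\mathbb E[g\,w_n]=\mathbb E[Y_n\,p]$, where $Y_n=n^{-1/2}\sum_jg(t_j)\zeta(S_{n,j})$. Taylor's formula gives

$$Y_n=\zeta(S_n)\,\frac1{\sqrt n}\sum_jg(t_j)-\nabla\zeta(S_n)\cdot\frac1n\sum_jg(t_j)\varphi(t_j)+O\Big(n^{-3/2}\sum_j|\varphi(t_j)|^2\Big).$$

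The remainder tends to zero in $L^1$, and the other terms are bounded in $L^2$. Put $b_g=\mathbb E[g\varphi]$. Theorem 1(2), the joint central limit theorem and the law of large numbers give

$$\mathbb E[g\,w_n]\to\mathbb E\big[\nabla H(G)\big(\zeta(G)\,b_g\cdot\Sigma^{-1}G-\nabla\zeta(G)\cdot b_g\big)\big]=c_v\,vv^{\mathsf T}b_g.\tag{12}$$

The last equality is integration by parts.

For Borel sets $B,B'$ of positive mass, apply (12) to each coordinate of the bounded mean-zero function

$$g(t)=\frac{\mathbf 1_B(t)}{\mu(B)}\big(t-\mathbb E[t\mid B']\big)+\frac{\mathbf 1_{B'}(t)}{\mu(B')}\big(t-\mathbb E[t\mid B]\big).$$

For any integrable $w$, the number $\mathbb E[g\cdot w]$ is the average of $(t-t')\cdot(w(t)-w(t'))$ over $B\times B'$. It is nonnegative for $w=w_n$, and hence for $w=vv^{\mathsf T}\varphi$. As $B$ and $B'$ are arbitrary,

$$\big(v\cdot(t-t')\big)\big(v\cdot(\varphi(t)-\varphi(t'))\big)\ge0\qquad\text{for }\mu\otimes\mu\text{-a.e. }(t,t').\tag{13}$$

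**Step 2: the scores are affine.** For $x$ in the interior of $v\cdot T$, let $f_v(x)$ be the essential supremum of $v\cdot\varphi$ on $\{v\cdot t<x\}$. By (13), $f_v$ is finite and nondecreasing. Comparing with rational thresholds shows that

$$f_v\big((v\cdot t)-\big)\le v\cdot\varphi(t)\le f_v\big((v\cdot t)+\big)$$

for $\mu$-a.e. $t$ with $v\cdot t$ in that interior.

Sets of full $\mu$-measure are dense in $T$. Therefore

$$f_{\mathbf e_i}(x)-f_{\mathbf e_k}(x')=f_{\mathbf e_i-\mathbf e_k}(x-x')$$

whenever all three arguments are continuity points. This covers Lebesgue-almost all of $(0,\bar a_i)\times(0,\bar a_k)$. Apply $\partial_x+\partial_{x'}$ in the sense of distributions. The derivatives of $f_{\mathbf e_i}$ and $f_{\mathbf e_k}$ must then equal one constant $\gamma$. Thus, for some $c\in\mathbb R^m$,

$$f_{\mathbf e_i}(x)=\gamma x+c_i,\qquad f_{\mathbf e_i-\mathbf e_k}(x)=\gamma x+c_i-c_k.$$

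Almost every $t\ne0$ has a coordinate $t^{(i)}\in(0,\bar a_i)$, and then $t^{(i)}-t^{(k)}\in(-\bar a_k,\bar a_i)$ for each $k\ne i$. We conclude that

$$\varphi(t)=\gamma t+c-c'\,\mathbf 1\{t=0\}\qquad\mu\text{-a.e.}\tag{14}$$

for some vector $c'$. Put $m_0=\mu(\{0\})$, and take $c'=0$ if $m_0=0$.

**Step 3: a lower bound on $\rho^*$.** Since $m\ge2$, there is $v\ne0$ orthogonal to $c$. Choose its sign so that $M=\max_Tv\cdot t>0$. Testing $\varphi$ against (3) at a price $x\in(0,M)$ gives $x\le\gamma\,\mathbb E[v\cdot t\mid v\cdot t>x]$. Letting $x\uparrow M$ shows that $\gamma\ge1$.

For every vector $v'$, the pair $w=(v'\cdot t)v'$, $\pi=(v'\cdot t)^2/2$ is a menu. Hence the matrix

$$\Xi=\tfrac12\,\mathbb E[\varphi t^{\mathsf T}+t\varphi^{\mathsf T}-tt^{\mathsf T}]$$

is positive semidefinite. It is nonzero, because $v\cdot\Xi v=(\gamma-\frac12)\mathbb E(v\cdot t)^2>0$. Since $A$ is positive definite, $\operatorname{tr}(A\Xi)>0$. Equivalently, $\mathbb E[\varphi\cdot At]>\frac12\mathbb E[t\cdot At]$.

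By Proposition 1, $w^*=A\varphi$ is an almost-everywhere limit of monotone maps. If $m_0>0$, comparison with the type $0$ gives $t\cdot(\gamma At+Ac')\ge0$ almost everywhere, and hence on all of $T$. Taking $t=\varepsilon\,\mathbb Et$ with $\varepsilon\downarrow0$ yields $(\mathbb Et)\cdot Ac'\ge0$.

Now (14) and $\mathbb E\varphi=0$ give

$$\rho^*=\gamma\,\mathbb E[\varphi\cdot At]+m_0\big(\gamma\,(\mathbb Et)\cdot Ac'+(1-m_0)\,c'\cdot Ac'\big)>\frac\gamma2\,\mathbb E[t\cdot At].\tag{15}$$

**Step 4: an upper bound on $\rho^*$.** By Proposition 1, there are menus $(w_k,\pi_k)$ with $\liminf_k\mathbb E\pi_k\ge\rho^*$ and $w_k\to w^*$ in $L^2$. Passing to a subsequence, the convergence and (14) hold pointwise on a set $T_0$ of full measure. Put $U(t)=\frac\gamma2\,t\cdot At+t\cdot Ac$, so that $w^*=\nabla U$ on $T_0\setminus\{0\}$.

Given $\tau,t\in T_0$, sum (2) along a finite chain from $\tau$ to $t$. Take the intermediate points in $T_0\setminus\{0\}$ and close to the segment, which is possible by density. Letting $k\to\infty$ and then refining the chain gives

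$$\liminf_k\big(u_k(t)-u_k(\tau)\big)\ge U(t)-U(\tau).$$

These differences are bounded below by $(t-\tau)\cdot w_k(\tau)$, which converges in $L^1$. Fatou's lemma therefore gives

$$\liminf_k\big(\mathbb Eu_k-\mathbb E[u_k\mid B_l]\big)\ge\mathbb EU-\mathbb E[U\mid B_l].$$

By Lemma 2, $\mathbb E[u_k\mid B_l]\ge-\|\psi_{l,\infty}\|_2\|w_k\|_2$. Letting $l\to\infty$, we get $\liminf_k\mathbb Eu_k\ge\mathbb EU$. Hence

$$\rho^*\le\mathbb E[t\cdot w^*]-\mathbb EU=\frac\gamma2\,\mathbb E[t\cdot At],$$

which contradicts (15). ∎

**Remark 3.** Take a $K$-slot cache and independent valuations with $\mathbb P(t^{(i)}\le x)=x^{\alpha_i}$ on $[0,1]$. Dominant strategies are asymptotically optimal exactly when $\sum_i\alpha_i\ge2$. Suppose instead that each content interests a user independently with probability in $(0,1)$, and is then valued uniformly on $[0,1]$. This prior has an atom at zero, so dominant strategies lose a constant fraction of the revenue.

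### E. Optimal Content Delivery Quality

We now let the SP choose $\theta$ before the auction, with the quadratic delivery cost used in the experiments of [1]. If $I(\mu)<\infty$, let $a_n=\sqrt n$ and take $\Psi$ from (6). If Assumption 2 holds with $\alpha\ge2$, take $a_n$ and $\Psi$ from Section III-C.

**Theorem 4.** In either case, suppose $h(\theta)=h_0\theta^2$ with $h_0>0$, and $r=0$. Then $z\Psi(z)$ has a maximizer $z^*>0$, and

$$\sup_{\theta>0}\mathrm{ER}^*(\theta)\sim\frac{a_n^2}{h_0n}\,z^*\Psi(z^*).$$

This value is attained asymptotically at $\theta_n=z^*a_n/(h_0n)$.

*Proof.* Put $\Psi_n(z)=R_n(za_n)/a_n$. By (1), the quality $\theta=za_n/(h_0n)$ earns $a_n^2\,z\Psi_n(z)/(h_0n)$. The functions $\Psi_n$ are 1-Lipschitz, so they converge locally uniformly to $\Psi>0$. It suffices to show that $z\Psi_n(z)\to0$ as $z\to\infty$, uniformly in $n$.

This follows if $\Psi_n(z)\le\mathbb E(\sigma(Y_n)-z)^+$ for all $z$, where the variables $|Y_n|^2$ are uniformly integrable. If $I(\mu)<\infty$, take $Y_n=n^{-1/2}\sum_j\varphi(t_j)$ for any fixed $\varphi\in\Phi$.

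Otherwise, choose $L$ with $2^{-L}$ of order $n^{-1/\alpha}$, and put $\psi=\psi_{-1,L}$. IR gives $\mathbb E[u\mid B_L]\ge0$ for every interim utility $u$. By (5), the required bound holds with $Y_n=a_n^{-1}\sum_j(t_j-\psi(t_j))$. Since $F_k$ is of order $2^{-k\alpha}$,

$$|\mathbb EY_n|=\frac{n|\bar t_L|}{a_n}\le C,\qquad \sup|\psi|\le Ca_n,\qquad \mathbb E|\psi|^2\le\frac{Ca_n^2}{n}.$$

Thus $a_n^{-1}\sum_j(\psi(t_j)-\mathbb E\psi)$ has bounded fourth moments. Also $a_n^{-1}\sum_j(t_j-\mathbb Et)\to0$ in $L^2$. Uniform integrability follows. ∎

## IV. Numerical Results

We evaluate the formulas for the cache $P_1$, independent uniform valuations on $[0,1]$, and zero cost. Here $\alpha=m$, $p_i^*=1/m$ and $V^*=m^m/m!$. The values below are limits computed from Theorem 2, not simulations.

For comparison, consider a flat fee $x$, with $p^*$ cached only if every user accepts. It earns $nx\,\mathbb P(t\cdot p^*\ge x)^n$. The best fee yields asymptotically $(emV^*)^{-1/m}n^{1-1/m}$.

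| $m$ | Optimal revenue, leading term | Limiting share earned by the flat fee |
|---|---|---|
| 2 | $0.141\sqrt{n\log n}$ | 0 |
| 3 | $0.347\,n^{2/3}$ | 0.87 |
| 4 | $0.323\,n^{3/4}$ | 0.94 |
| 5 | $0.319\,n^{4/5}$ | 0.97 |

An optimal auction of one predetermined content earns only about $\sqrt{n/(6\pi)}$ [7]. Its share of the optimal revenue tends to zero for every $m\ge2$.

## V. Conclusion

We have determined asymptotically optimal caching auctions for i.i.d. users with private content valuations, under Assumption 1 and in two regimes. When $I(\mu)<\infty$, the auction aggregates vector scores obtained from a quadratic screening problem. When the prior has scaling exponent $\alpha\ge2$, it suffices to auction one fixed configuration. For the $K$-slot caches and box-supported priors of Theorem 3, the same division decides whether dominant strategies lose revenue to first order. Rates of convergence, growing catalogs, and the exact dominant-strategy constant in the first regime remain open.

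## Appendix A: Proof of Lemma 2

In (2), draw $t$ from $\mu(\cdot\mid B_{k-1})$ and $\tau$ independently from $\mu(\cdot\mid B_k)$. Summing over $k$ gives the first part of (5).

On $B_k$ we have $|\bar t_{k-1}-t|\le C2^{-k}$. Since the sets $B_k$ are nested, over any range of indices,

$$\mathbb E\Big(\sum_k\frac{2^{-k}\mathbf 1_{B_k}}{F_k}\Big)^2\le2\sum_{k\le k'}\frac{2^{-k-k'}}{F_k}\le4\sum_k\frac{4^{-k}}{F_k}.\tag{16}$$

This proves the second part of (5).

The condition $I(\mu)<\infty$ is equivalent to $\sum_k4^{-k}/F_k<\infty$. If it holds, then $\psi_{l,L}\to\psi_{l,\infty}$ in $L^2$ and $\|\psi_{l,\infty}\|_2\to0$. Since $\mathbb E[u\mid B_L]\to u(0)\ge0$, we get $\mathbb E[u\mid B_l]\ge\mathbb E[\psi_{l,\infty}\cdot w]$. Taking $l=-1$ shows that $t-\psi_{-1,\infty}\in\Phi$.

Conversely, let $\varphi\in\Phi$ and choose $l\ge0$ with $F_l<1$. Put $M_L=\sum_{k=l}^L4^{-k}/F_k$. For $l\le k\le L$, take the menu (3) with $v=(1,\dots,1)$ and price $2^{-k}$. Add these menus with weights $2^{-k}/F_k$, and subtract a constant from the allocation. The result is a menu with

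$$w=-v\sum_{k=l}^L\frac{2^{-k}\mathbf 1_{B_k}}{F_k},\qquad \mathbb E\pi\ge(1-F_l)M_L.$$

By (16) and the Cauchy–Schwarz inequality, $(1-F_l)M_L\le2\|\varphi\|_2\sqrt{mM_L}$. Hence $M_L$ is bounded, and $I(\mu)<\infty$. ∎

## Appendix B: Proof of Lemma 4

**Part 1.** Put $c=V(\bar p)^{-1/\alpha}/\alpha$ and $\beta=\alpha/(\alpha-1)\in(1,2]$. Since $\mathbb P(S\le s)\sim V(\bar p)s^\alpha$ as $s\to0$, we have $\mathbb P(\ell(S)>x)\sim(c/x)^\beta$ as $x\to\infty$.

We use the classical limit theorem for nonnegative i.i.d. variables with such a tail [23, Ch. XVII]. If $1<\beta<2$, the centered sum divided by $n^{1/\beta}$ converges to a stable law. If $\beta=2$, the centered sum divided by $\sqrt{n\log n}$ converges to $\mathcal N(0,c^2)$.

For $\xi\ge0$, since $n/a_n^2\to0$,

$$\log\mathbb Ee^{\xi W_n}=n\int_0^\infty\xi(1-e^{-\xi x})\,\mathbb P(\ell(S)>a_nx)\,dx+o(1).$$

This converges to $\frac{\Gamma(2-\beta)}{\beta-1}(c\xi)^\beta$ if $\beta<2$, and to $c^2\xi^2/2$ if $\beta=2$. These limits identify the law and bound $\mathbb Ee^{W_n}$.

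**Part 2.** Let $L$ be the least index with $s_L\le n^{-1/\alpha}$, and split $\Delta$ according to whether $S\le s_L$. For large $n$, the lower part contributes at most

$$2n\,\mathbb E[|\Delta|;S\le s_L]\le Cn\delta\,\mathbb E[S^{1-\alpha};S\le s_L]\le Cn\delta s_L\le C\delta a_n.$$

The sum of the upper parts has total variance at most

$$n\,\mathbb E[|\Delta|^2;S>s_L]\le nC_\delta+Cn\delta^2\,\mathbb E[S^{2-2\alpha};S>s_L]\le nC_\delta+C\delta^2a_n^2.$$

Here $C_\delta$ is independent of $n$. It accounts for the types outside the shells covered by the hypothesis. Since $n/a_n^2\to0$, the claim follows. ∎

## Appendix C: Proof of Proposition 4

Assumption 2 holds, and $\nu$ has density $f_0\prod_i(t^{(i)})^{\alpha_i-1}$. Dirichlet's integral gives

$$V(\bar p)=\frac{f_0\prod_i\Gamma(\alpha_i)}{\Gamma(\alpha+1)\prod_i\bar p_i^{\alpha_i}}.$$

This proves the first claim. At $\bar p=p^*$ we have $b_i=\alpha_i/(\alpha p_i^*)>0$, and the first-order condition gives $\sigma(b)=1$.

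Let $\alpha>2$, put $\varepsilon_n=n^{-1/\alpha}=a_n/n$, and take an asymptotically optimal sequence. Averaging over permutations of the users preserves feasibility and $\mathbb Ep$, and does not reduce net revenue. We may thus assume that all users face the same menu $(Q,X)$.

Since $0\le b\cdot p\le\|p\|_P\le1$, inequality (10) and Theorem 2 imply

$$\limsup_n\Big(\mathbb E\big[|W_n-z|\,\big|b\cdot p-\mathbf 1\{W_n>z\}\big|\big]+\frac\delta{\varepsilon_n}\sum_{k>k_0}J_k(Q)\Big)\le C\delta.\tag{17}$$

The first term does not depend on $\delta$, and the limit law of $W_n$ has no atoms. Therefore

$$b\cdot p-\mathbf 1\{W_n>z\}\to0\quad\text{in }L^2.\tag{18}$$

Extend the interim utility to $\mathbb R^m$ by $u(t)=\sup_\tau\{t\cdot Q(\tau)-X(\tau)\}$. It is convex and Lipschitz, uniformly in $n$, and $Q(\tau)$ is a subgradient at $\tau$. Hence $J_k(Q)\ge\mathbb E[u\mid D_k]-u(\hat t_k)$. Any subsequence has a further subsequence along which $(u(\varepsilon_nt)-u(0))/\varepsilon_n$ converges locally uniformly to a convex function $U$.

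We claim that $U$ is affine on each slice $\{t\ge0:t\cdot p^*=s\}$. The conditional law of $\nu$ on a slice has full support. If the claim fails at $s$, then $U$ has a positive Jensen gap there. By the uniform Lipschitz bound, there is $c>0$ with the following property. For small $\delta$ and large $n$, we have $J_k(Q)\ge c\,\varepsilon_n$ whenever $s_k/\varepsilon_n$ lies in a fixed neighborhood of $s$. The number of such $k$ is of order $1/\delta$. This contradicts (17) as $\delta\to0$.

Let $\Pi$ be the orthogonal projection onto $(p^*)^\perp$. On the open orthant, the distributional Hessian of $U$ is positive semidefinite and satisfies $\Pi\,D^2U\,\Pi=0$. Hence $\Pi\,D^2U=0$, so $\Pi\nabla U$ is a constant vector $v_0$.

For $R>0$, let $N_R$ count the users with $t_j\cdot p^*\le R\varepsilon_n$. It is binomial, with mean tending to $V^*R^\alpha$. The subgradients $Q(\varepsilon_nt)$ converge almost everywhere to $\nabla U(t)$, and the rescaled conditional densities converge in $L^1$. By symmetry,

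$$\Pi\,\frac{\mathbb E[pN_R]}{\mathbb EN_R}=\Pi\,\mathbb E[Q(t)\mid t\cdot p^*\le R\varepsilon_n]\to v_0 .$$

Since $b$ has positive coordinates, $|p|\le C\,b\cdot p$. Also $\ell(R\varepsilon_n)/a_n=\ell(R)$. By (18),

$$|v_0|\le C\limsup_n\mathbb P(W_n>z\mid t_1\cdot p^*\le R\varepsilon_n)\le C\,\mathbb P\big((V^*)^{-1/\alpha}Z_\alpha\ge z+\ell(R)\big).$$

Letting $R\to0$ gives $v_0=0$. On the other hand,

$$\Big|\frac{\mathbb E[pN_R]}{\mathbb EN_R}-\mathbb Ep\Big|\le\frac{C\sqrt{\operatorname{Var}N_R}}{\mathbb EN_R}\le\frac{C}{\sqrt{\mathbb EN_R}}.$$

Letting $R\to\infty$ gives $\Pi\,\mathbb Ep\to0$. Finally, (18) gives $b\cdot\mathbb Ep\to\mathbb P((V^*)^{-1/\alpha}Z_\alpha>z)$. Since $b\cdot p^*=1$, the result follows. ∎
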